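# Fast Prediction on a Few Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected $n$-vertex weighted graph with Laplacian $\mathbf G$, we construct $O(\log^2 n)$ weighted trees on the same vertices, not necessarily subgraphs. Each satisfies $\mathbf T^+\preceq\mathbf G^+$, and the average of their pseudoinverses is at least $\mathbf G^+/O(\log n)$. The square grid shows that this factor is optimal. The result is the counterpart, for electrical energy, of the optimal tree embeddings of distances and of cuts.

A variant gives $O(\log^3n)$ trees whose pseudoinverses sum to a kernel between $\mathbf G^+$ and $O(\log n)\,\mathbf G^+$. With this kernel the perceptron takes $O(\log^4 n)$ time per trial and keeps, up to a universal constant, its resistance-diameter mistake bound on the full graph. Both constructions are randomized and take $|E|\log^{O(1)}(nU)$ arithmetic operations, where $U$ is the ratio of the largest to the smallest edge weight.

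## 1 Introduction

The pseudoinverse $\mathbf G^+$ of a graph Laplacian is a standard kernel for predicting the labels of vertices, but it is dense and expensive to compute. Herbster, Pontil and Rojas-Galeano [12] showed that it is cheap on a tree, and proposed replacing a general graph by a spanning tree. They looked for trees which approximate the kernel and retain the mistake bound of the perceptron. In their experiments, an aggregate of a few trees competed with methods that use the whole graph.

Their guarantee replaces the resistance diameter $R_{\mathbf G}$ by twice the geodesic diameter. On the square grid this turns $\log n$ into $\sqrt n$. Averaging spanning trees with their original weights cannot repair the loss, since every resistance in such a tree is at least the geodesic distance in the graph.

In this paper we show that a few trees suffice on every graph, provided that they may use new edges and new weights. Throughout, $C$ denotes a universal constant.

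**Theorem 1.** *Let $\mathbf G$ be a connected graph on $n\ge3$ vertices, with positive edge weights of ratio at most $U$. In time $|E|\log^{O(1)}(nU)$, and with probability at least $1-1/n$, one can construct each of the following families of weighted trees on the same vertex set.*

*(a) Trees $\mathbf T_1,\dots,\mathbf T_k$, with $k=O(\log^2n)$, such that*
$$\mathbf T_s^+\preceq\mathbf G^+\ \text{ for every }s,\qquad \frac1k\sum_{s=1}^k\mathbf T_s^+\succeq\frac{\mathbf G^+}{C\ln n}.$$

*(b) Trees $\mathbf T_1,\dots,\mathbf T_k$, with $k=O(\log^3n)$, such that $\mathbf K=\sum_s\mathbf T_s^+$ satisfies*
$$\mathbf G^+\preceq\mathbf K\preceq C\ln n\;\mathbf G^+,\qquad \max_iK_{ii}\le CR_{\mathbf G}.$$

Only the running time depends on $U$. The next result shows that the factor in (a) is optimal however many trees are averaged, and that it becomes linear in $n$ if the trees must be subgraphs.

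**Theorem 2.** *Let $\mathbf T$ be a weighted tree on the vertices of $\mathbf G$ with $\mathbf T^+\preceq\mathbf G^+$.*

*(a) If $\mathbf G$ is the unweighted $\sqrt n\times\sqrt n$ grid, then $\operatorname{tr}\mathbf T^+\le\frac{2400}{\ln n}\operatorname{tr}\mathbf G^+$.*

*(b) If $\mathbf G$ is the unweighted cycle and $\mathbf T$ is a reweighted spanning tree, then $R_{\mathbf T}\le\frac4{n-1}R_{\mathbf G}$.*

To illustrate Theorem 1(b), consider online prediction. With the kernel $\mathbf G^++\mathbf 1\mathbf 1^\top$, the perceptron makes at most $(\|u\|_{\mathbf G}^2+1)(R_{\mathbf G}+1)$ mistakes on a labeling $u\in\{-1,1\}^n$ [11]. Running it with a Laplacian solver costs a linear system for each mistake. The trees give the same bound, up to a constant, in polylogarithmic time per trial.

**Corollary 3.** *For the kernel $\mathbf K$ of Theorem 1(b), any $m\times m$ block can be computed in $O(m^2\log^3n)$ time. The perceptron with kernel $\mathbf K+\mathbf 1\mathbf 1^\top$ takes $O(\log^4n)$ time per trial. On examples $(i_t,y_t)\in V\times\{-1,1\}$ it makes at most*
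$$(\|u\|_{\mathbf G}^2+\bar u^2)(CR_{\mathbf G}+1)$$
*mistakes, for every $u\in\mathbb R^n$ with mean $\bar u$ and $y_tu(i_t)\ge1$ for all $t$.*

The closest earlier results concern the other two classical costs of a flow. Fakcharoenphol, Rao and Talwar [7] approximate distances by random trees with the optimal factor $O(\log n)$, and Räcke [16] does so for congestion. Hajiaghayi has recently obtained both with spanning trees [9], and has represented all cuts by a single tree [10]. Theorems 1(a) and 2(a) determine the factor for electrical energy. We know of no published bound of this kind.

Several other methods use trees in connection with Laplacians or quadratic costs. Englert and Räcke [6] bound the $\ell_p$ load of a mixture of tree routings, which is not a sum of tree energies. Tree preconditioners [15, 20] use one tree and have polynomial condition numbers in general. Kyng and Song [13] approximate $\mathbf G$ by a sum of tree Laplacians, which must still be inverted. Cesa-Bianchi et al. [4] predict binary labels very quickly with a random spanning tree. Their bound is in terms of its expected cut size, and they do not approximate the kernel.

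Our proof borrows several ideas. We use the entropy dissipated by the heat flow to sum over all time scales at the price of one logarithm. We recall this device from work of Gurel-Gurevich, Nachmias and Sachdeva [8] sharpening the localization theorem of [17]. Disjointly supported test functions are central to [14], decoding a dominant item bit by bit comes from [5], and matrix weights with sketching come from [1, 2]. Dyadic truncation and the calculus of excessive functions are classical.

The paper is organized as follows. Section 2 fixes notation and tools. Section 3 covers $\mathbf G^+$ by nonnegative functions of small overlap. Section 4 packs these functions into trees and proves Theorem 1. Section 5 treats prediction and the lower bounds, and Section 6 concludes.

## 2 Background

The graph has vertex set $V=\{1,\dots,n\}$, edge set $E$ and weights $A_{ij}$, scaled to lie in $[1,U]$. We write
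$$\|f\|_{\mathbf G}^2=f^\top\mathbf Gf=\sum_{(i,j)\in E}A_{ij}(f(i)-f(j))^2.$$
For symmetric matrices, $\mathbf X\preceq\mathbf Y$ means that $b^\top\mathbf Xb\le b^\top\mathbf Yb$ for all $b\perp\mathbf 1$. We put $b(S)=\sum_{i\in S}b(i)$, and $\partial S$ is the set of edges of $\mathbf G$ leaving $S$. Minima and positive parts of vectors are taken coordinatewise.

The effective resistance is $r_{\mathbf G}(i,j)=(e_i-e_j)^\top\mathbf G^+(e_i-e_j)$, and $R_{\mathbf G}$ is its maximum. With $\operatorname{osc}(f)=\max f-\min f$, the Cauchy–Schwarz inequality gives
$$ff^\top\preceq\|f\|_{\mathbf G}^2\,\mathbf G^+,\qquad \operatorname{osc}(f)^2\le R_{\mathbf G}\|f\|_{\mathbf G}^2.\tag{2.1}$$

In a rooted tree, let edge $e$ have resistance $\pi_e$ and let $S_e$ be the set of vertices below it. The flow meeting a demand $b\perp\mathbf 1$ is unique, so
$$b^\top\mathbf T^+b=\sum_e\pi_e\,b(S_e)^2.\tag{2.2}$$
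During the construction we allow $\pi_e=0$ and take (2.2) as the definition of the kernel. Zero resistances are removed at the end. All our trees are *spiders*, that is, unions of paths, called legs, which share only the root.

Time is counted in real arithmetic operations. We use two standard subroutines.

- A symmetric diagonally dominant system with $m$ nonzero entries can be solved to relative error $\varepsilon$ in time $m\log^{O(1)}n\,\log(1/\varepsilon)$ [19].
- By the Johnson–Lindenstrauss lemma, $N$ norms $\|\mathbf Fh_v\|$ can be estimated within $10\%$, with failure probability $p$, from the inner products of the $h_v$ with $O(\log(N/p))$ vectors $\mathbf F^\top\xi$, where $\xi$ is random.

Together these estimate all the resistances $r_{\mathbf G}(1,i)$, and hence $R_{\mathbf G}$, within a constant factor [18]. We run the subroutines with total failure probability at most $1/(2n)$. In the analysis, any failed output is replaced by a correct one.

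We also use two multiplicative weights bounds [1, 2]. Here $\mathbb E_s$ denotes expectation given the steps before step $s$.

**Lemma 4.** *Each conclusion below holds with probability at least $1-n^{-4}$.*

*(a) Let $\mathbf X_1,\dots,\mathbf X_k$ be random symmetric operators on $\mathbf 1^\perp$ with $0\preceq\mathbf X_s\preceq\mathbf I$. Let $\mathbf Y_s\propto\exp(-\sum_{j<s}\mathbf X_j)$ have trace one. If $\mathbb E_s\operatorname{tr}(\mathbf Y_s\mathbf X_s)\ge\gamma$ for all $s$ and $k\ge20\gamma^{-1}\ln n$, then $\frac1k\sum_s\mathbf X_s\succeq\frac\gamma4\mathbf I$.*

*(b) Let $c_1,\dots,c_k\in[0,\beta]^n$ be random, and let $\nu_s\propto\exp(\sum_{j<s}c_j/\beta)$ be a probability vector. If $\mathbb E_s\,\nu_s^\top c_s\le m$ for all $s$, then every coordinate of $\frac1k\sum_sc_s$ is at most $2m+5\beta k^{-1}\ln n$.*

*Proof.* The Golden–Thompson inequality and $e^{-x}\le1-x/2$ on $[0,1]$ give $\mathbb E\operatorname{tr}\exp(-\sum_s\mathbf X_s)\le ne^{-\gamma k/2}$. Likewise, $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E\sum_y\exp(\sum_sc_s(y)/\beta)\le ne^{2mk/\beta}$. Both claims follow from Markov's inequality. ∎

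## 3 Computing a Cover of the Pseudoinverse Quickly

In this section we bound $\mathbf G^+$ from above by a sum of rank-one terms, each of which can be realized by one leg of a spider.

### 3.1 Load and Depth

A *list* is a finite family of pairs $(h,w)$, where $h\in\mathbb R^n$ is nonnegative and $w>0$. Its *matrix* is $\mathbf H=\sum whh^\top$. The list is a *cover* if $\mathbf H\succeq\mathbf G^+$, and it is *disjoint* if its functions have pairwise disjoint supports. At a vertex $y$ we define
$$\operatorname{load}(y)=\sum_{(h,w):\,h(y)>0}w\|h\|_{\mathbf G}^2,\qquad \operatorname{depth}(y)=\sum_{(h,w):\,h(y)>0}w\operatorname{osc}(h)^2.$$
The load and depth of the list are the maxima over $y$. By (2.1), $\operatorname{depth}(y)\le R_{\mathbf G}\operatorname{load}(y)$.

**Lemma 5.** *One can assign a matrix $\mathbf K_h$ to each $h\ge0$ so that the following holds. For every list of load at most $\Lambda$ and depth at most $\Delta$, the matrix $\mathbf K=\sum w\mathbf K_h$ satisfies*
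$$\mathbf H\preceq\mathbf K\preceq4\Lambda\mathbf G^+,\qquad (e_i-e_j)^\top\mathbf K(e_i-e_j)\le4\Delta\quad\text{for all }i,j.$$
*If the list is disjoint, then $\mathbf K$ agrees on $\mathbf 1^\perp$ with the sum of the kernels of two spiders, computable in $O(|E|+n\log n)$ time.*

*Proof.* For constant $h$ put $\mathbf K_h=0$. Otherwise, for $\min h\le s<\max h$, define
$$S(s)=\{h>s\},\qquad I(s)=\sum_{(i,j)\in\partial S(s)}A_{ij}|h(i)-h(j)|,$$
$$\theta(s)=2\min\Big\{\operatorname{osc}(h),\frac{\|h\|_{\mathbf G}^2}{I(s)}\Big\},\qquad \mathbf K_h=\int\theta(s)\,\mathbf 1_{S(s)}\mathbf 1_{S(s)}^\top\,ds.$$
Since $\int I(s)\,ds=\|h\|_{\mathbf G}^2$, we have $\int ds/\theta(s)\le1$.

Let $b=\mathbf Gu$. Then $b^\top h=\int b(S(s))\,ds$. Also $b(S(s))$ is a signed sum of the terms $A_{ij}(u(i)-u(j))$ over $\partial S(s)$, so
$$b(S(s))^2\le I(s)\sum_{(i,j)\in\partial S(s)}\frac{A_{ij}(u(i)-u(j))^2}{|h(i)-h(j)|}.$$
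An edge lies in $\partial S(s)$ for an interval of length $|h(i)-h(j)|$. Cauchy–Schwarz and integration therefore give
$$(b^\top h)^2\le b^\top\mathbf K_hb\le2\|h\|_{\mathbf G}^2\sum_{(i,j)\text{ meeting }\operatorname{supp}h}A_{ij}(u(i)-u(j))^2.\tag{3.1}$$
Sum over the list. Each edge has two ends and $\|u\|_{\mathbf G}^2=b^\top\mathbf G^+b$, so the first claim follows. For the second, note that $(e_i-e_j)^\top\mathbf K_h(e_i-e_j)$ is at most $2\operatorname{osc}(h)^2$ and vanishes if $h(i)=h(j)=0$.

Now let the list be disjoint, and suppose that some vertex $o$ lies in no support. For each pair $(h,w)$, sort the support as $y_1,y_2,\dots$ by increasing $h$, and form the leg $o=y_0,y_1,y_2,\dots$. Give its $q$-th edge the resistance $w\int_{h(y_{q-1})}^{h(y_q)}\theta(s)\,ds$. Attach all other vertices to $o$ with resistance zero. By (2.2), this spider has kernel $\mathbf K$.

If the supports exhaust $V$, take one function $h$ out of the list. The others form one spider. The function $h-\min h$, which has the same matrix $\mathbf K_h$, forms a second. After sorting, all the values $I(s)$ are obtained by prefix sums. ∎

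Our aim in this section is the following.

**Proposition 6.** *In time $|E|\log^{O(1)}(nU)$, and with probability at least $1-2n^{-4}$, one can compute a cover of load $O(\log n)$ and depth $O(R_{\mathbf G})$ in which each vertex lies in $\log^{O(1)}(nU)$ supports.*

### 3.2 An Entropy Bound

We first control load and depth on average. Fix a probability vector $\mu$ with all $\mu_x\ge1/(2n)$, and let $\mathbf M=\operatorname{diag}(\mu)$. The operator $\mathbf M^{-1}\mathbf G$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le4n^2U$, with eigenvectors $\psi_1=\mathbf 1,\psi_2,\dots,\psi_n$ orthonormal in $\ell_2(\mu)$. For $b\perp\mathbf 1$,
$$b^\top\mathbf G^+b=\sum_{i\ge2}\frac{(b^\top\psi_i)^2}{\lambda_i},\qquad\text{and so}\qquad \sum_{i\ge2}\frac1{\lambda_i}=\frac12\sum_{x,y}\mu_x\mu_yr_{\mathbf G}(x,y)\le\frac{R_{\mathbf G}}2.\tag{3.2}$$

For $x\in V$ and $t>0$ define
$$\phi_{x,t}=(\mathbf M+t\mathbf G)^{-1}\mathbf M(\mathbf M+t\mathbf G)^{-1}e_x,\qquad\text{so that}\qquad \phi_{x,t}(y)=\sum_i\frac{\psi_i(x)\psi_i(y)}{(1+t\lambda_i)^2}.$$
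As a matrix in $(x,y)$ this is symmetric and positive semidefinite, with positive entries. It satisfies $\sum_x\mu_x\phi_{x,t}(y)=1$, and in particular $\phi_{x,t}\le1/\mu_x$.

For a given $t$, put $\mathbf Q=\mathbf G+\mathbf M/t$, and call $f\ge0$ *excessive* if $\mathbf Qf\ge0$. Nonnegative constants and the functions $\phi_{x,t}$ are excessive. Sums and positive multiples of excessive functions are excessive. So are their minima, because the off-diagonal entries of $\mathbf Q$ are nonpositive. If $f=f_1-f_2\ge0$ with $f_1,f_2$ excessive, then
$$\|f\|_{\mathbf G}^2\le f^\top\mathbf Qf\le f^\top\mathbf Qf_1\le(\max f)\,\mu^\top f_1/t.\tag{3.3}$$

Let $\tau$ be a power of two with $R_{\mathbf G}\le\tau=O(R_{\mathbf G})$, and let $\ell=\lceil C\ln(nU)\rceil$.

- The *times* are the powers of two $t\in[1/(8n^2U),\tau]$.
- The *levels* are the powers of two $a\in[a_0,2n)$, where $a_0$ is the largest power of two with $\ell a_0^2\le1/64$.

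For $C$ large, $\ell$ bounds the number of times, the number of levels, and the number of bits in the name of a vertex.

For each triple $v=(x,t,a)$ with $a<1/\mu_x$, set
$$h_v=\min(\phi_{x,t}/a,2)-\min(\phi_{x,t}/a,1).$$
This function takes values in $[0,1]$ and has support $\{\phi_{x,t}>a\}$. Let $d=d_{x,t}$ be any number within a factor two of $\phi_{x,t}(x)$, and define
$$\omega_v=a\,\mu(\operatorname{supp}h_v)+\min\Big\{\frac ad,\frac da\Big\}+\frac1\ell,\qquad w_v=\frac{t\mu_xa^2}{\omega_v}.\tag{3.4}$$

**Lemma 7.** *These functions and weights satisfy*
$$\text{(i) }\sum_vw_vh_vh_v^\top\succeq\frac{\mathbf G^+}{448},\qquad \text{(ii) }\sum_vt\mu_xa\,\|h_v\|_{\mathbf G}^2\le4\ln n,\qquad \text{(iii) }\sum_vw_v\,\mu(\operatorname{supp}h_v)\le21\tau.$$

*Proof.* (i) For $b\perp\mathbf 1$ we have
$$\sum_x\mu_x(b^\top\phi_{x,t})^2=\sum_{i\ge2}\frac{(b^\top\psi_i)^2}{(1+t\lambda_i)^4}.$$
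For each $i\ge2$, some time $t$ has $t\lambda_i\in(\frac12,1]$, and then $t(1+t\lambda_i)^{-4}\ge1/(16\lambda_i)$. By (3.2), $\sum_{x,t}t\mu_x\phi_{x,t}\phi_{x,t}^\top\succeq\mathbf G^+/16$.

Write $\phi_{x,t}=\min(\phi_{x,t},a_0)+\bar\phi_{x,t}$, so that $\bar\phi_{x,t}=\sum_aa\,h_{x,t,a}$. By (3.3), the first term has squared seminorm at most $a_0^2/t$. Using (2.1) and $(p+q)^2\le2p^2+2q^2$, we get
$$\sum_{x,t}t\mu_x\bar\phi_{x,t}\bar\phi_{x,t}^\top\succeq\Big(\frac1{32}-\ell a_0^2\Big)\mathbf G^+\succeq\frac{\mathbf G^+}{64}.$$
For fixed $x$ and $t$, the three terms of $\omega_v$ sum over $a$ to at most $2$, $4$ and $1$. Cauchy–Schwarz gives $\bar\phi_{x,t}\bar\phi_{x,t}^\top\preceq7\sum_aa^2h_vh_v^\top/\omega_v$, which proves (i).

(ii) For positive $f$ let
$$J(f)=\sum_{(i,j)\in E}A_{ij}(f(i)-f(j))(\ln f(i)-\ln f(j)).$$
This is a convex function of $f$. Along the heat flow $f_s=\exp(-s\mathbf M^{-1}\mathbf G)e_x/\mu_x$, the entropy $\sum_y\mu_yf_s(y)\ln f_s(y)$ has derivative $-J(f_s)$. It falls from $\ln(1/\mu_x)$ to $0$, so $\int_0^\infty J(f_s)\,ds=\ln(1/\mu_x)$.

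Now $\phi_{x,t}=\int_0^\infty st^{-2}e^{-s/t}f_s\,ds$ is an average of the heat flow. By Jensen's inequality,
$$\sum_ttJ(\phi_{x,t})\le\int_0^\infty\Big(\sum_t\frac ste^{-s/t}\Big)J(f_s)\,ds\le2\ln\frac1{\mu_x}.$$
The inner sum is at most $2$ because $ze^{-z}\le2\int_{z/2}^ze^{-r}dr$ and the times are powers of two.

With $\phi=\phi_{x,t}$, every edge satisfies
$$|h_v(i)-h_v(j)|\le2|\ln\phi(i)-\ln\phi(j)|,\qquad \sum_aa\,|h_v(i)-h_v(j)|\le|\phi(i)-\phi(j)|.$$
Hence $\sum_aa\|h_v\|_{\mathbf G}^2\le2J(\phi)$. Claim (ii) follows from $\sum_x\mu_x\ln(1/\mu_x)\le\ln n$.

(iii) Fix $t$ and put $D_x=\phi_{x,t}(x)$. By the first term of $\omega_v$, the levels $a\le d$ contribute at most $t\mu_x\sum_{a\le d}a\le4t\mu_xD_x$. By the second term, the levels $a>d$ contribute at most
$$\frac{t\mu_x}d\sum_aa^3\mu(\{\phi_{x,t}>a\})\le\frac{3t\mu_x}{D_x}\sum_y\mu_y\phi_{x,t}(y)^3\le3t\mu_x\sum_y\mu_y\phi_{x,t}(y)D_y.$$
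The last step uses $\phi_{x,t}(y)^2\le D_xD_y$. Summing both contributions over $x$ gives at most
$$7t\sum_y\mu_yD_y=7t\sum_i(1+t\lambda_i)^{-2}.$$
Finally, $\sum_tt\le2\tau$, and $\sum_tt(1+t\lambda)^{-2}\le2\int_0^\infty(1+s\lambda)^{-2}ds=2/\lambda$. By (3.2), the total is at most $7(2\tau+R_{\mathbf G})\le21\tau$. ∎

### 3.3 Method

Computing every $h_v$ would require a linear system for each vertex. We instead solve for a random sum of the $\phi_{x,t}$ and separate its terms. We then vary $\mu$ to turn the average bounds into bounds at every vertex.

**Sampling.** Let $\delta=10^{-6}\ell^{-3}$. A *draw* at time $t$ and level $a$ selects a set $X$ by including each $x$ with $a<1/\mu_x$ independently, with probability $\delta\mu_xa$. Let $\operatorname{ham}(x,x')$ be the Hamming distance between the binary names of two vertices. For $x\in X$ define
$$z_x=\frac{\phi_{x,t}}a,\qquad Z=\sum_{x'\in X}z_{x'},\qquad N_x=\sum_{x'\in X}\operatorname{ham}(x,x')\,z_{x'},$$
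$$g_x=\big(\min(Z,2)-1-2N_x\big)_+.$$

**Lemma 8.** *All the functions $g_x$ of a draw can be computed in time $|E|\ell^{O(1)}$, accurately enough that the computed functions have the following properties. Their supports are disjoint and, with $v=(x,t,a)$,*
$$0\le g_x\le h_v,\qquad \|g_x\|_{\mathbf G}^2\le\frac3{at},\qquad \mathbb E\big[\|h_v-g_x\|_{\mathbf G}^2\ \big|\ x\in X\big]\le\frac{7\ell\delta}{at}.$$

*Proof.* We first treat the exact functions. Since $z_x\le Z\le z_x+N_x$ and $h_v=(\min(z_x,2)-1)_+$, we have
$$0\le h_v-g_x\le2N_x.$$
Wherever $g_x>0$ we have $Z>1+2N_x$, and so $z_x>Z/2$. Thus the supports are disjoint. It also follows that
$$g_x=p-\min(p,1+2N_x),\qquad\text{where } p=\min(Z,2,2z_x).$$
Both terms are excessive and $g_x\le1$. Hence (3.3) gives $\|g_x\|_{\mathbf G}^2\le2\mu^\top z_x/t=2/(at)$.

Similarly, $h_v-g_x=f_1-f_2$ for the excessive functions
$$f_1=\min(z_x,2)+\min(p,1+2N_x)\le3z_x,\qquad f_2=\min(z_x,1)+p.$$
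The function $N_x$ is excessive too. By (3.3) and the symmetry of $\mathbf Q$,
$$\|h_v-g_x\|_{\mathbf G}^2\le2N_x^\top\mathbf Qf_1=2f_1^\top\mathbf QN_x\le6z_x^\top\mathbf QN_x=6N_x^\top\mathbf Qz_x.$$
The vector $\mathbf Qz_x$ is deterministic and nonnegative, with sum $1/(at)$. Given $x\in X$, each value $N_x(y)$ has mean at most $\ell\sum_{x'}\delta\mu_{x'}\phi_{x',t}(y)=\ell\delta$. So the conditional expectation in the lemma is at most $6\ell\delta/(at)$.

For the computation, let $Z_{i,\beta}$ be the sum of the $z_x$ over those $x\in X$ whose $i$-th bit is $\beta$. Each of these $O(\log n)$ vectors takes two linear systems in $\mathbf M+t\mathbf G$. Put
$$g=\Big(\min(Z,2)-1-2\sum_i\min(Z_{i,0},Z_{i,1})\Big)_+.$$
Then $g\ge g_x$ for every $x$. If $g(y)>0$, the two sums for each bit differ at $y$ by more than $1$. Let $x$ be the bit string given by the larger sums. Then $N_x(y)=\sum_i\min(Z_{i,0},Z_{i,1})(y)<Z(y)$. This forces $x\in X$, and $g(y)=g_x(y)$. Thus each vertex can decode both its function and its value.

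The systems have condition number $(nU)^{O(1)}$, so we can evaluate $g$ within $\varepsilon=(nU)^{-C}$. Subtract $\varepsilon$ and take the positive part. The decoding remains correct wherever the result is positive, and each $g_x$ is lowered pointwise by at most $2\varepsilon$. Since $at=O(n^2)$, for $C$ large this only raises the constants $2$ and $6$ to $3$ and $7$. ∎

Let $\hat\omega$ be $\omega_v$ with $\operatorname{supp}g_x$ in place of $\operatorname{supp}h_v$, so that $1/\ell\le\hat\omega\le\omega_v$. We give $g_x$ the weight
$$\hat w=\frac{ta}{\delta\hat\omega}.$$
The numbers $d_{x,t}$ in (3.4) are obtained by sketching, since $\phi_{x,t}(x)=\|\mathbf M^{1/2}(\mathbf M+t\mathbf G)^{-1}e_x\|^2$. A *round* is the list formed by one draw for each time and level.

**Lemma 9.** *A round always has load at most $W=3\ell^3/\delta$. Its matrix $\mathbf H$ and its load and depth vectors satisfy*
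$$\mathbb E\,\mathbf H\succeq\mathbf G^+/1000,\qquad \mathbb E\,\mu^\top\!\operatorname{load}\le9\ln n,\qquad \mathbb E\,\mu^\top\!\operatorname{depth}\le21\tau.$$

*Proof.* There are at most $\ell^2$ draws. Each is disjoint and has $\hat w\|g_x\|_{\mathbf G}^2\le3\ell/\delta$, which gives the first claim.

The triple $v$ is sampled with probability $\delta\mu_xa$, and $\delta\mu_xa\,\hat w\ge w_v$. With $f_v=h_v-g_x$ we therefore have
$$\mathbb E\,\mathbf H\succeq\frac12\sum_vw_vh_vh_v^\top-\sum_vw_v\,\mathbb E[f_vf_v^\top\mid x\in X].$$
The function $f_v$ is supported in $\operatorname{supp}h_v$, and $w_v\le\ell t\mu_xa^2$. At every vertex $y$,
$$\sum_{v:\,h_v(y)>0}w_v\frac{7\ell\delta}{at}\le7\ell^2\delta\sum_{t,x}\mu_x\sum_{a<\phi_{x,t}(y)}a\le14\ell^3\delta.$$
Applying (3.1) to $f_v$ and taking expectations, the subtracted matrix is at most $56\ell^3\delta\,\mathbf G^+$. Lemma 7(i) now gives the bound on $\mathbb E\,\mathbf H$.

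Since $\hat w\,\mu(\operatorname{supp}g_x)\le t/\delta$, Lemmas 7(ii) and 8 give
$$\mathbb E\,\mu^\top\!\operatorname{load}\le\sum_vt\mu_xa\,\mathbb E\big[\|g_x\|_{\mathbf G}^2\mid x\in X\big]\le8\ln n+14\ell^3\delta\le9\ln n.$$
Finally, $m/(am+c)$ increases with $m$ for $c>0$. Hence $\mu(\operatorname{supp}g_x)/\hat\omega\le\mu(\operatorname{supp}h_v)/\omega_v$. As $\operatorname{osc}(g_x)\le1$, the depth bound follows from Lemma 7(iii). ∎

**Balancing.** We now prove Proposition 6. Run $q=\lceil80000\,W\ln n\rceil$ rounds, and give round $s$ the cost vector
$$c_s=\frac{\operatorname{load}_s}{\ln n}+\frac{\operatorname{depth}_s}{\tau}\in[0,2W]^n.$$
Round $s$ uses the measure $\mu=\frac12\nu_s+\frac1{2n}\mathbf 1$, where $\nu_s$ is as in Lemma 4(b) with $\beta=2W$. By Lemma 9, $\mathbb E_s\,\nu_s^\top c_s\le60$. Lemma 4(b) then bounds the average cost by $121$ at every vertex.

Next apply Lemma 4(a) to $\mathbf X_s=\mathbf G^{1/2}\mathbf H_s\mathbf G^{1/2}/(4W)$, with $\gamma=1/(4000W)$. Its hypotheses follow from Lemmas 5 and 9, and it gives $\frac1q\sum_s\mathbf H_s\succeq\mathbf G^+/4000$.

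The union of the rounds, with weights multiplied by $4000/q$, is therefore a cover of load $O(\log n)$ and depth $O(R_{\mathbf G})$. It consists of at most $q\ell^2=\ell^{O(1)}$ draws, which bounds both the time and the number of supports at a vertex. ∎

## 4 Tree Construction

The draws are already disjoint lists, but there are too many of them. To obtain the optimal factor we must place functions from different times and levels in the same tree.

Fix the cover $(h_v,w_v)$ of Proposition 6, with load at most $\Lambda=C\ln n$ and depth at most $\Delta=CR_{\mathbf G}$. Discard the constant functions and subtract from each remaining function its minimum. This preserves the cover and increases neither load nor depth. Let $\eta\in(0,1]$ be a density parameter.

**Lemma 10.** *Let $\mathbf B$ be a matrix whose columns span $\mathbf 1^\perp$, with $\operatorname{tr}(\mathbf B^\top\mathbf G^+\mathbf B)=1$. There is a random disjoint list, of load at most $1/4$, whose matrix $\mathbf H$ satisfies*
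$$\mathbb E\operatorname{tr}(\mathbf B^\top\mathbf H\mathbf B)\ge\gamma:=\frac\eta{48000\Lambda}.$$
*At every vertex $y$ it has*
$$\mathbb E\operatorname{load}(y)\le\eta,\qquad \mathbb E\operatorname{depth}(y)\le\eta\Delta/\Lambda+\eta^2R_{\mathbf G}.$$
*It can be sampled in time $|E|\ell^{O(1)}$ from numbers $\beta_v$ such that the ratios $\|\mathbf B^\top h_v\|/\beta_v$ are within a factor two of each other.*

*Proof.* Select each $v$ independently with probability $p_v=\eta w_v\|h_v\|_{\mathbf G}^2/(2\Lambda)$, and call the selected set $X$. The probabilities of the functions that are nonzero at a given vertex sum to at most $\eta/2$.

Rescale each $h_v$, leaving $w_vh_vh_v^\top$ unchanged, so that $\alpha_v=\|h_v\|_{\mathbf G}^2$ satisfies
$$\alpha_v\le\|\mathbf B^\top h_v\|\le2\alpha_v.$$
The numbers $\beta_v$ determine such a scaling up to one common factor, which does not affect the matrix, load or depth of the list built below. Since we started from a cover,
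$$\sigma:=\sum_vp_v\alpha_v\ge\frac14\sum_vp_v\frac{\|\mathbf B^\top h_v\|^2}{\alpha_v}\ge\frac\eta{8\Lambda}.$$

For nonempty $S\subseteq X$ define
$$g_S=\Big(\min_{v\in S}h_v-\max_{v\in X\setminus S}h_v\Big)_+,$$
where an empty maximum is $0$. The value $g_S(y)$ is the length of the set of thresholds $s>0$ for which $\{v\in X:h_v(y)>s\}=S$. Consequently $h_v=\sum_{S\ni v}g_S$ for $v\in X$. Also, for each $r$, the functions $g_S$ with $|S|=r$ have disjoint supports.

Put $\alpha_S=\|g_S\|_{\mathbf G}^2$ if $|S|\ge2$, and $\alpha_{\{v\}}=\|g_{\{v\}}\|_{\mathbf G}^2+\alpha_v$. Let $\mathcal H_r$ consist of the pairs $(g_S,1/(4\alpha_S))$ with $|S|=r$ and $g_S\neq0$. This list is disjoint and has load at most $1/4$. We output $\mathcal H_r$ with probability $2^{-r}$. It is computed by sorting the values $h_v(y)$ at each vertex, grouping vertices by their top $r$ indices, and making one pass over the edges.

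With sums taken over $\mathcal H_r$, let
$$F_r=\sum\alpha_S,\qquad \Gamma_r=\sum\frac{\|\mathbf B^\top g_S\|^2}{4\alpha_S}.$$
Fix an edge $(i,j)$, and call a function *active* if it is nonzero at $i$ or $j$. At most two functions of $\mathcal H_r$ are active, and none is unless at least $r$ selected functions $h_v$ are. Each changes along the edge by at most $2\max_{v\in X}|h_v(i)-h_v(j)|$. Thus
$$\sum_{|S|=r}(g_S(i)-g_S(j))^2\le8\sum_{v\in X}(h_v(i)-h_v(j))^2\;\mathbb 1\big[X\setminus\{v\}\text{ has at least }r-1\text{ active members}\big].$$
The event in brackets is independent of whether $v\in X$. The active probabilities sum to at most $1$, so the event has probability at most $1/(r-1)!$. Summing over the edges, and including the extra term for $r=1$, gives $\mathbb EF_r\le9\sigma/(r-1)!$.

The triangle inequality and Cauchy–Schwarz now yield
$$\sigma\le\mathbb E\sum_{v\in X}\|\mathbf B^\top h_v\|\le\sum_rr\,\mathbb E\sum_{|S|=r}\|\mathbf B^\top g_S\|\le\sum_r2r\sqrt{\mathbb EF_r\;\mathbb E\Gamma_r}.$$
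Applying Cauchy–Schwarz once more,
$$\sigma\le6\sqrt\sigma\,\Big(\sum_r\frac{2^rr^2}{(r-1)!}\Big)^{1/2}\Big(\sum_r2^{-r}\,\mathbb E\Gamma_r\Big)^{1/2}.$$
The first series equals $22e^2<163$. Hence $\sum_r2^{-r}\mathbb E\Gamma_r\ge\sigma/6000\ge\gamma$, which is the first claim.

A vertex $y$ lies in a support of $\mathcal H_r$ only if at least $r$ selected functions are nonzero at $y$. This gives the bound on the expected load. For $r\ge2$ that event has probability at most $\eta^2$, and the depth never exceeds $R_{\mathbf G}$. For $r=1$ we have $\operatorname{osc}(g_{\{v\}})\le\max h_v=\operatorname{osc}(h_v)$, so the expected depth is at most
$$\sum_{v:\,h_v(y)>0}p_v\frac{\operatorname{osc}(h_v)^2}{\alpha_v}\le\frac{\eta\Delta}\Lambda.\qquad∎$$

*Proof of Theorem 1.* We generate $k=\lceil20\gamma^{-1}\ln n\rceil=O(\eta^{-1}\log^2n)$ disjoint lists, with matrices $\mathbf H_1,\dots,\mathbf H_k$. Put $\mathbf X_s=\mathbf G^{1/2}\mathbf H_s\mathbf G^{1/2}$. List $s$ is obtained from Lemma 10 with $\mathbf B=\mathbf G^{1/2}\mathbf Y_s^{1/2}$, where $\mathbf Y_s$ is as in Lemma 4(a).

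Lemma 5 gives $\mathbf X_s\preceq\mathbf I$, and $\operatorname{tr}(\mathbf Y_s\mathbf X_s)=\operatorname{tr}(\mathbf B^\top\mathbf H_s\mathbf B)$. Apply Lemma 4(a), and apply Lemma 4(b) to the loads and to the depths. We obtain, at every vertex $y$,
$$\frac1k\sum_s\mathbf H_s\succeq\frac\gamma4\mathbf G^+,\qquad \frac1k\sum_s\operatorname{load}_s(y)=O(\eta),\qquad \frac1k\sum_s\operatorname{depth}_s(y)=O\Big(\frac\eta\Lambda+\eta^2\Big)R_{\mathbf G}.\tag{4.1}$$

For (a), take $\eta=1$. By Lemma 5, each list gives two spiders whose kernels sum to a matrix between $\mathbf H_s$ and $\mathbf G^+$. The average of the $2k$ kernels is at least $\gamma\mathbf G^+/8$.

For (b), take $\eta=1/\Lambda$ and multiply all weights by $4/(\gamma k)$. By (4.1), the union of the lists is a cover of load $O(\log n)$ and depth $O(R_{\mathbf G})$. Lemma 5 gives $2k=O(\log^3n)$ spiders whose total kernel satisfies
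$$\mathbf G^+\preceq\mathbf K\preceq O(\log n)\,\mathbf G^+,\qquad K_{ii}+K_{jj}-2K_{ij}=O(R_{\mathbf G}).$$
Averaging over $j$ and using $\mathbf K\mathbf 1=0$ gives $K_{ii}=O(R_{\mathbf G})$.

To remove zero resistances, add $1/(2kn^3U)$ to the resistance of every tree edge. Since $\|\mathbf 1_S\|_{\mathbf G}^2\le n^2U$, equations (2.1) and (2.2) show that this adds at most $\mathbf G^+$ to the sum of all the kernels. In (b) only the constants change. In (a) we then halve all resistances.

It remains to compute the numbers $\beta_v$. Let $\mathbf F=\sum_{j<s}\mathbf H_j$, and let $\nabla$ be the weighted incidence matrix, so that $\mathbf G=\nabla^\top\nabla$. Up to a factor independent of $v$,
$$\|\mathbf B^\top h_v\|=\|\nabla\exp(-\mathbf F\mathbf G/2)\,h_v\|.$$
The spectrum of $\mathbf G^{1/2}\mathbf F\mathbf G^{1/2}$ lies in $[0,k]$. On this interval a Taylor polynomial of degree $O(k)$ approximates $e^{-x/2}$ within $10\%$, so substituting it changes each norm by at most $10\%$. Products with $\mathbf F$, $\mathbf G$ and $\nabla$ take nearly linear time, and the $h_v$ have total support $n\ell^{O(1)}$. Sketching therefore gives all the $\beta_v$ in time $|E|\ell^{O(1)}$.

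Each construction uses Lemma 4 five times. Including the subroutines, it fails with probability at most $5n^{-4}+1/(2n)\le1/n$. ∎

## 5 Prediction and Lower Bounds

### 5.1 Prediction

*Proof of Corollary 3.* In a spider with root $o$, let $\kappa(i,j)=\min\{r_{\mathbf T}(o,i),r_{\mathbf T}(o,j)\}$ if $i$ and $j$ lie on the same leg, and $\kappa(i,j)=0$ otherwise. By (2.2),
$$T^+_{ij}=\kappa(i,j)-m_i-m_j+\bar m,$$
where $m_i$ is the mean of row $i$ of $\kappa$ and $\bar m$ is the overall mean. These means take $O(n)$ time by prefix sums. After that, each entry takes constant time per tree.

For the perceptron we must update coefficients $\alpha_j$ and evaluate $\sum_j\alpha_jT^+_{ij}$. It suffices to keep the totals $\sum_j\alpha_j$ and $\sum_j\alpha_jm_j$, together with the prefix sums of $\alpha_j$ and of $\alpha_jr_{\mathbf T}(o,j)$ along each leg. A balanced binary tree does this in $O(\log n)$ time per operation and per spider.

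The squared norm of $u$ for the kernel $\mathbf K+\mathbf 1\mathbf 1^\top$ is $u^\top\mathbf K^+u+\bar u^2$. This is at most $\|u\|_{\mathbf G}^2+\bar u^2$, because $\mathbf K\succeq\mathbf G^+$. The diagonal of the kernel is at most $CR_{\mathbf G}+1$. Novikoff's theorem bounds the number of mistakes by the product of these two quantities. ∎

### 5.2 Lower Bounds

The obstruction on the grid is the trace of the pseudoinverse, the criterion proposed in [12] for comparing a tree with a graph.

*Proof of Theorem 2.* (a) The hypothesis is equivalent to $\mathbf G\preceq\mathbf T$. Root $\mathbf T$ at a centroid, so that every set $S_e$ has at most $n/2$ vertices. In the grid such a set has $|\partial S_e|\ge\sqrt{|S_e|}$ [3]. By (2.2), $\operatorname{tr}\mathbf T^+\le\sum_e\pi_e|S_e|$.

For each power of two $m$, consider the sets with $m\le|S_e|<2m$. None contains two disjoint sets of this class. They therefore form at most $n/m$ chains under inclusion, with disjoint top sets.

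Fix a chain $\mathcal C$, and put
$$\rho=\sum_{e\in\mathcal C}\pi_e,\qquad u=\sum_{e\in\mathcal C}\pi_e\mathbf 1_{S_e},\qquad u'=(u-\rho/2)_+.$$
Then $\|u\|_{\mathbf G}^2\le\|u\|_{\mathbf T}^2=\rho$. For $\rho/2<s<\rho$ the set $\{u>s\}$ belongs to the chain, so
$$\sum_{(i,j)\in E}|u'(i)-u'(j)|\ge\rho\sqrt m/2.\tag{5.1}$$

A grid edge that leaves the top set and contributes to (5.1) has $|u(i)-u(j)|\ge\rho/2$. Such edges contribute at most $2\|u\|_{\mathbf G}^2/\rho\le2$ in total. Every other contributing edge lies inside the top set and is cut by some set of the chain. Let $N_{\mathcal C}$ be the number of grid edges with these two properties. By Cauchy–Schwarz they contribute at most $\sqrt{N_{\mathcal C}\,\rho}$. Thus $\rho\sqrt m/2\le2+\sqrt{N_{\mathcal C}\,\rho}$, which implies
$$\rho m\le8\sqrt m+16N_{\mathcal C}.$$

No grid edge is counted by two chains. Chains of the same class have disjoint top sets. If an edge lies inside the top set of one chain, then any set of a larger class containing one of its ends contains that whole top set, and so does not cut the edge. Hence $\sum_{\mathcal C}N_{\mathcal C}\le2n$, and
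$$\operatorname{tr}\mathbf T^+\le\sum_{\mathcal C}2\rho m\le16n\sum_{j\ge0}2^{-j/2}+64n\le120n.$$

The Laplacian eigenvalues of the grid are indexed by $0\le p,q<\sqrt n$ and are at most $10(p^2+q^2)/n$. Grouping them by $r=\max(p,q)$ gives
$$\operatorname{tr}\mathbf G^+\ge\frac n{10}\sum_{r=1}^{\sqrt n-1}\frac{2r+1}{2r^2}\ge\frac{n\ln n}{20}.$$
The two estimates prove (a).

(b) The tree is a path whose ends $i,j$ are adjacent in the cycle. So $R_{\mathbf T}=r_{\mathbf T}(i,j)\le r_{\mathbf G}(i,j)\le1$, whereas $R_{\mathbf G}\ge(n-1)/4$. ∎

## 6 Conclusions

We have shown that the worst-case price of replacing a graph by an average of trees that never overestimate electrical energy is $\Theta(\log n)$. For polynomially bounded weights, trees attaining this order can be built in nearly linear time. For the perceptron's resistance-diameter bound, the price of using $O(\log^3n)$ trees is only a constant. The constants in our proofs are large, and we make no claim about practical performance.

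We have not shown that the numbers of trees are optimal, nor that the spectral factor in Theorem 1(b) is. If a sum of $k$ tree kernels lies between $\mathbf G^+$ and $\kappa\mathbf G^+$ on the grid, Theorem 2 gives only $k\kappa=\Omega(\log n)$. It remains open whether polylogarithmically many trees can achieve a constant $\kappa$ on every graph.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48, 2002.

[2] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. Proc. STOC, 2007.

[3] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11, 1991.

[4] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. *J. Mach. Learn. Res.*, 14, 2013.

[5] G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 30, 2005.

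[6] M. Englert and H. Räcke. Oblivious routing for the $L_p$-norm. Proc. FOCS, 2009.

[7] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.

[8] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026 (cited from memory).

[9] M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189.

[10] M. Hajiaghayi. One tree for all cuts: tight bounds and polynomial-time constructions. arXiv:2612.47002.

[11] M. Herbster and M. Pontil. Prediction on a graph with a perceptron. *Advances in Neural Information Processing Systems 19*, 2007.

[12] M. Herbster, M. Pontil and S. Rojas-Galeano. Fast prediction on a tree. *Advances in Neural Information Processing Systems 21*, 2009.

[13] R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. Proc. FOCS, 2018.

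[14] J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.

[15] B. Maggs, G. Miller, O. Parekh, R. Ravi and S. L. M. Woo. Finding effective support-tree preconditioners. Proc. SPAA, 2005.

[16] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. Proc. STOC, 2008.

[17] A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. Proc. SODA, 2018.

[18] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40, 2011.

[19] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

[20] D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.
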